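# How Many Words Must a Transformer See to Recall Unseen Ones? Training Dynamics and Sharp Generalization Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a transformer trained on in-context recall can apply the recall rule to words that never occur in its training data. Existing guarantees for copying unseen words build this ability into the parameterization. For unconstrained models, the available theory points to failure.

We analyze a one-layer softmax transformer with random $d$-dimensional embeddings, trained on $K$ trigger words and $K$ output words. Its full value and query-key matrices are trained jointly by gradient descent from random initialization. For every $K$ polynomial in $d$, we prove that the training loss converges to zero, and we determine the weights up to time $t=\exp(d^c)$. On this horizon the training loss decays as $1/t$, while the loss on unseen words follows a power law with exponent $K/(K+d)$.

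Accuracy on unseen words has three sharp thresholds, which we find with their leading constants. If all output words in a sentence are new, the threshold is $K=\sqrt{d\log d}$. If only the answer is new, it is of order $d/\log^2t$. If every word is new, it is of order $d/\log\log t$. Finally, no network of any depth with a zero-initialized, gradient-trained output matrix can predict a new word when its training vocabulary is below $\sqrt{d/\log d}$.

## 1 Introduction

Language models can retrieve information from their context by a rule that does not depend on the words involved. Consider the sentence "Ada: Oslo, Ben: Lima, Cy: Rome, Ben: [?]". The answer is "Lima", and a reader would find it just as easily if the names and cities were invented. Attention heads that implement this rule are called induction heads (Olsson et al., 2022). A model that follows the rule only on its training words has learned a table of special cases. The difference shows on unseen words.

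Nguyen and Nguyen-Tang (2025) made this test precise. They proved that transformers reparameterized by a few scalars reach the Bayes risk and generalize out of distribution (OOD) to unseen output words. In their experiments, the models without reparameterization failed on those words. They left open whether such models can achieve both goals.

With exactly orthogonal embeddings there is a simple obstruction: every gradient update of the value matrix annihilates the embedding of an unseen word. In practice embeddings overlap, and experiments show that ordinary transformers with frozen random embeddings do generalize once the training vocabulary is diverse enough (Lazić et al., 2026). The question is therefore quantitative. *How many distinct words must gradient descent see before it learns a rule that applies to new ones?*

We answer this question for the noiseless task. Our main contributions are as follows.

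- Section 3 introduces a six-dimensional system and the weights it generates. These weights treat an unseen word like a seen one, with its strength multiplied by $\gamma=K/(K+d)$.
- Section 4 proves that gradient descent on the unconstrained matrices follows this system for a stretched-exponential time and then converges to zero loss (Theorem 4.1). Both $K\ll d$ and $K\gg d$ are covered, with a finite training set and no staging.
- Section 5 gives the OOD loss up to constants (Theorem 5.1). In particular, an unconstrained transformer approaches the Bayes risk on seen and unseen words simultaneously, in polynomial time. Theorem 5.2 gives the three sharp thresholds, and Theorem 5.3 gives the lower bound for arbitrary depth.

### 1.1 Related Work

Several works study how induction heads are learned. Bietti et al. (2023) describe the weights as associative memories built by the first gradient steps, and the matrices in Section 3 have this form. L. Chen et al. (2025) add label noise. Nichani et al. (2024), S. Chen et al. (2024) and Wang et al. (2024) analyze staged training of simplified two-layer models. Musat et al. (2025, 2026) show that symmetry confines training to a low-dimensional invariant set. The later paper assumes orthonormal embeddings and observes attraction to this set only empirically. Our six-dimensional system is a reduction of the same kind. Random embeddings break the symmetry, so our main task is to prove that the reduction is stable. Vural et al. (2026) treat random embeddings in a factual recall task, over three gradient steps.

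The closest work on unseen words is Boix-Adserà et al. (2024). They prove generalization for real-valued labels in a kernel regime. For copying, they prove that the initial derivative of the test loss vanishes as $d\to\infty$, and they repair this by adding a trainable multiple of the identity. Their explanation is that the updates lie roughly in the span of the matrices $e_ze_z^\top$ of training words. We start from the same picture and show that these matrices suffice once $K>\sqrt{d\log d}$. Lazić et al. (2026) show that trainable unembeddings of unseen words collapse, and they observe a diversity threshold when embeddings are frozen. To our knowledge, no earlier work locates such a threshold.

## 2 Problem Setup

**Notations.** Fix an integer $m\ge3$ and constants $a\in(0,1]$ and $A\ge1$, and let $d\to\infty$. The constants in $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ depend only on $m,a,A$. All $o(1)$ terms are uniform in the remaining parameters. We write

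$$\mu=\sqrt{\frac{\log d}{d}},\qquad \kappa=\frac{Kd}{K+d},\qquad \gamma=\frac K{K+d}.$$

Thus $\kappa=\gamma d=(1-\gamma)K$.

**Definition 2.1 (Data Model).** The triggers $\mathcal Q$ and the outputs $\mathcal O$ are disjoint subsets of $[N]$ of size $K$, where $d^a\le K$ and $N\le d^A$. A sentence has length $H=2m+1$ and the form

$$z_{1:H}=(q_1,y_1,\dots,q_m,y_m,q_I),\qquad I\in[m-1].$$

The $q_i\in\mathcal Q$ are distinct, and so are the $y_i\in\mathcal O$. The query is $q=q_I$ and the answer is $y=y_I$. Let $\mathbb E_0$ denote the uniform average over all sentences.

The training set is a list of $n\le d^A$ sentences, with average $\mathbb E$. We assume it is *balanced*: for all positions $h,h'$, the law of $(I,z_h,z_{h'})$ under $\mathbb E$ is pointwise within a factor $1\pm d^{-a}$ of its law under $\mathbb E_0$.

The full population is balanced. By a Chernoff bound, so is an i.i.d. sample of size $n\ge K^2d^{3a}$, with probability $1-o(1)$. The Bayes risk of the task is zero.

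**Definition 2.2 (Test Sentences).** Let $\mathcal U$ be a set of $2m$ unseen words, disjoint from $\mathcal Q\cup\mathcal O$. They may belong to $[N]$ or be added after training. A test sentence is obtained from a sentence by substituting distinct words of $\mathcal U$ for one of the following:

- **(a) new outputs:** all of $y_1,\dots,y_m$;
- **(b) new answer:** only $y_I$;
- **(c) new sentence:** every word.

**Comparisons to existing works.** Definition 2.1 is a noiseless instance of the data model of Nguyen and Nguyen-Tang (2025), and type (b) is their OOD test. We use their architecture with the feed-forward matrix set to zero, as in their noiseless analysis. We replace orthogonal embeddings by random ones and remove all constraints on the two attention matrices.

**One-layer Decoder-only Transformers.** Each word $z\in[N]\cup\mathcal U$ has a fixed embedding $e_z$, drawn independently and uniformly from the unit sphere of $\mathbb R^d$. Its current-token and previous-token *features* are $E(z)=(e_z,0)$ and $\tilde E(z)=(0,e_z)$. The parameters are $\Theta=(V,W)$ with $V,W\in\mathbb R^{2d\times2d}$, and the logits $\xi_j$ are given by

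$$x_h=E(z_h)+\tilde E(z_{h-1}),\qquad p=\operatorname{softmax}\big((x_H^\top Wx_h)_{h\le H}\big),\qquad \xi_j=E(j)^\top V\sum_hp_hx_h,\tag{1}$$

where $x_1=E(z_1)$. The training loss is $L=\mathbb E[-\log\pi_y]$, where $\pi$ is the softmax of $\xi$ over $[N]$. At test time the softmax is over $[N]\cup\mathcal U$.

The entries of $\Theta_0$ are i.i.d. centered Gaussians of variance at most $1/d$, possibly zero. We run

$$\Theta_{k+1}=\Theta_k-\eta\nabla L(\Theta_k),\qquad 0<\eta\le1,$$

and call $t=\eta k$ the time. Put $\lambda=\log(Nt/\kappa)$. All probabilities are over the embeddings and the initialization.

We use two norms:

$$|M|_\infty=\max_{\text{features }f,f'}|f^\top Mf'|,\qquad |M|_2=\|M\|_F/\sqrt\kappa .$$

For a pair of matrices, the first is the maximum and the second is the Euclidean combination.

## 3 Warmup: A Six-Dimensional Model of Training

For $X\in\{\mathcal Q,\mathcal O\}$ define the associative memory

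$$S_X=\frac\kappa K\sum_{z\in X}e_ze_z^\top .$$

Write $\bar e_Y$ for the mean embedding of a set $Y$. The proofs for this section are in Appendix A.

**Lemma 3.1.** With probability $1-o(1)$, the following hold for all words $i,j$, all $X\in\{\mathcal Q,\mathcal O\}$ and all $Y\in\{\mathcal Q,\mathcal O,[N]\}$.

1. $|\langle e_i,e_j\rangle|\lesssim\mu$ for $i\ne j$. Also $|\Theta_0|_\infty\lesssim\mu$ and $\|V_0\|_F\lesssim\sqrt d$.
2. $\big\||Y|^{-1}\sum_{z\in Y}e_ze_z^\top\big\|_{\rm op}\lesssim1/\kappa$.
3. $\langle e_j,\bar e_Y\rangle=\mathbb 1\{j\in Y\}/|Y|+O(\mu/\sqrt K)$.
4. $e_i^\top S_Xe_j=\big(\gamma+(1-\gamma)\,|\{i,j\}\cap X|\big)\langle e_i,e_j\rangle+O\big(\gamma\sqrt{\log d/K}\big)$.
5. $\max_{j\in\mathcal O}\langle e_j,x\rangle=(1+o(1))\|x\|\sqrt{2\log K/d}$ for each of the vectors $x=e_u$ and $x=e_u+\sum_{z\in\mathcal U}e_z$ with $u\in\mathcal U$.

Since $\gamma/\sqrt K\le d^{-1/2}$, item 4 implies

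$$e_i^\top S_Xe_j=O(\mu)+\begin{cases}1&i=j\in X,\\ \gamma&i=j\notin X,\\0&i\ne j.\end{cases}\tag{2}$$

So the memory responds to an unseen word with gain $\gamma$.

Consider the weights

$$\bar V=\begin{pmatrix}\beta_1S_{\mathcal O}&\beta_2S_{\mathcal O}\\0&0\end{pmatrix},\qquad \bar W=\begin{pmatrix}w_2S_{\mathcal Q}&w_1S_{\mathcal Q}\\w_3S_{\mathcal O}&w_4S_{\mathcal O}\end{pmatrix}.$$

Write $*=2I$ for the position of the answer and $+=2I+1$ for the next position. If we ignore the error in (2), position $h$ of a training sentence receives the following *ideal score*, and contributes the following value $v_h$ to the logit of the answer.

| Position | $*$ | $+$ | $2I-1$ | $2m$ | $H$ | the other $2m-4$ |
|---|---|---|---|---|---|---|
| Ideal score | $w_1$ | $0$ | $w_2$ | $w_3$ | $w_2+w_4$ | $0$ |
| Value $v_h$ | $\beta_1$ | $\beta_2$ | $0$ | $0$ | $0$ | $0$ |

Let $\bar p$ be the softmax of the ideal scores and let $\bar\xi=\sum_h\bar p_hv_h$. We let the six parameters start at zero and follow gradient ascent on $\bar\xi$ in a clock $s$:

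$$\begin{gathered}\dot\beta_1=\bar p_*,\qquad\dot\beta_2=\bar p_+,\qquad\dot w_1=\bar p_*(\beta_1-\bar\xi),\\ \dot w_2=-\bar\xi(\bar p_{2I-1}+\bar p_H),\qquad\dot w_3=-\bar\xi\bar p_{2m},\qquad\dot w_4=-\bar\xi\bar p_H .\end{gathered}\tag{3}$$

The clock is tied to training time by

$$\frac{ds}{dt}=\frac r\kappa,\qquad r=\frac N{N+e^{\bar\xi}},\qquad s(0)=0.$$

The *reference path* is $\bar\Theta(s)=\Theta_0+(\bar V(s),\bar W(s))$. Throughout, $b=1+s$.

**Lemma 3.2.**

1. For all $s\ge0$, we have $w_2,w_3,w_4\le0\le w_1$ and $1-\bar p_*\lesssim b^{-2}$. Moreover $\beta_1=s-O(1)$, $\beta_2=O(1)$, $\bar\xi=s-O(1)$, and all six derivatives are $O(1)$.
2. As $s\to\infty$, we have $w_1=2\log s+O(1)$, $|w_2|+|w_3|+|w_4|=O(\log\log s)$ and $w_3\to-\infty$. Also $\bar p_+=(2+o(1))/((2m-3)s^2)$.
3. For all $t$, $s\le\log(1+Nt/\kappa)+O(1)$. If $t\ge\kappa\log^2d$, then $s=\lambda+O(1)$ and $r\asymp\kappa/t$.

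## 4 Training Dynamics of Unconstrained Transformers

Gradient descent does not stay in the six-dimensional family. The next theorem shows that it stays close on every pair of words, seen or unseen.

**Theorem 4.1.** There is a constant $c=c(m,a,A)>0$ such that, with probability $1-o(1)$, the following hold.

1. For every iterate with $t\le\exp(d^c)$, the difference $D=\Theta_k-\bar\Theta(s(t))$ satisfies $|D|_\infty\le d^{-a/3}$ and $|D|_2\le d^{-a/3}$.
2. $L(\Theta_k)\asymp\kappa/t$ throughout the *window* $\kappa\log^2d\le t\le\exp(d^c)$.
3. $L(\Theta_k)\to0$ as $k\to\infty$.

*Proof sketch.* A direct Grönwall bound loses a factor $e^{Cs}$, which is too large because the loss becomes small only when $s>\log N$. We use two norms instead.

The loss is convex in the logits, so negative curvature comes only from attention paid to wrong positions. In the clock $s$ this curvature is $O(1/b)$, and hence $|D|_2$ grows only polynomially in $b$. This controls the error on an average word.

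The other words influence a given word only through this average. The word's own error either corrects itself or grows at relative rate $O(1/b)$. This controls $|D|_\infty$, which in turn justifies the curvature bound. The full proof is in Appendix B. ∎

## 5 OOD Generalization to Unseen Words

The proofs for this section are in Appendix C.

### 5.1 A Power Law for the Loss

**Theorem 5.1.** With probability $1-o(1)$, at every iterate in the window, the cross-entropy loss on every test sentence of type (a) or (b) satisfies

$$\ell_{\rm test}\asymp\log\Big(1+N^{1-\gamma}(\kappa/t)^{\gamma}\Big),\qquad\gamma=\frac K{K+d}.$$

If $K\ge d$, the same holds for type (c).

For $K\ge d$, the loss on sentences made entirely of unseen words is therefore $O(\sqrt{N\kappa/t})$. Together with Theorem 4.1, this answers the question of Nguyen and Nguyen-Tang (2025) positively in the noiseless setting.

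### 5.2 Sharp Thresholds for the Accuracy

The correct word can be ranked first with far fewer than $d$ training words.

**Theorem 5.2.** Fix $\delta\in(0,1)$ and define

$$K_{\rm a}=\sqrt{d\log d},\qquad K_{\rm b}=\frac{2d}{(2m-3)\lambda^2},\qquad K_{\rm c}=\frac{d\log2}{2\log\lambda}.$$

With probability $1-o(1)$, the following hold at every iterate in the window, for every test sentence of type ${\rm x}\in\{{\rm a,b,c}\}$.

- If $K\ge(1+\delta)K_{\rm x}$, the answer has strictly the largest logit.
- If $K\le(1-\delta)K_{\rm x}$, some other word has a strictly larger logit.

*Proof sketch.* The unseen answer receives the logit $\gamma\lambda p_*$, to leading order. Each type has a different competitor.

In type (a), it is the training word whose embedding is closest to the answer. This word is absent from the sentence, and its logit is $\lambda\sqrt{2\log K/d}$.

In type (b), it is a familiar output elsewhere in the sentence. It receives attention of order $\lambda^{-2}$ only, but it has gain $1$.

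In type (c), the attention scores are also multiplied by $\gamma$. The query occurs twice in the sentence, so the model prefers it to the answer unless $e^{\gamma w_1}>2$. ∎

**Remark.** All three thresholds are $o(d)$. The model thus generalizes while its training words span a vanishing fraction of the embedding space. For polynomial training time, $K_{\rm a}\ll K_{\rm b}\asymp d/\log^2d\ll K_{\rm c}\asymp d/\log\log d$. In particular, replacing one output word is much harder for the model than replacing all of them.

### 5.3 A Lower Bound for Any Depth

**Theorem 5.3.** Consider a network with logits $\langle e_j,\Gamma\psi(z)\rangle$, where $\psi$ is an arbitrary trainable map. Let the matrix $\Gamma$ start at zero and be trained on the cross-entropy over $[N]$ by gradient descent or SGD, with any step sizes, momentum and weight decay. Let $u$ be a word added after training.

Fix $\delta\in(0,1)$ and suppose $N\le(1-\delta)\sqrt{d/\log d}$. Then, with probability $1-o(1)$, there is no input and no training time at which $u$ has strictly the largest logit.

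Model (1) with $V_0=0$ and $N=2K$ belongs to this class. Its threshold $K_{\rm a}$ is therefore within a factor $O(\log d)$ of the best that any network in the class can achieve. The proof uses the convex hull obstruction of Demeter et al. (2020), applied in the subspace that training can reach.

## 6 Conclusion

We showed that gradient descent on an unconstrained attention layer learns a recall rule that transfers to unseen words with gain $K/(K+d)$. This gain determines the exponent of the OOD loss and three sharp thresholds for the accuracy.

The analysis assumes a fixed sentence length, frozen embeddings, a given previous-token feature, merged attention matrices and noiseless labels. Convergence of the training loss holds for all time, but the OOD results are proved only up to time $\exp(d^c)$. Extending them to infinite time, to noisy labels with a feed-forward layer, and to non-uniform word frequencies remains open.

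## Appendix A: Missing Proofs in Section 3

### A.1 Proof of Lemma 3.1

For a fixed unit vector $v$, the variable $\langle e_z,v\rangle$ is centered and satisfies $\Pr[|\langle e_z,v\rangle|>x]\le2e^{-dx^2/2}$. There are polynomially many words, so Hoeffding's inequality, Gaussian tail bounds and a union bound give items 1 and 3.

A matrix with $M$ independent isotropic $O(1)$-sub-Gaussian rows in $\mathbb R^d$ has operator norm $O(\sqrt M+\sqrt d)$ with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.6.1). Applying this to the rows $\sqrt d\,e_z$ gives item 2.

For item 4, condition on $e_i$ and $e_j$. The variables $\langle e_i,e_z\rangle\langle e_z,e_j\rangle$, for $z\in X\setminus\{i,j\}$, are independent. They have mean $\langle e_i,e_j\rangle/d$ and sub-exponential norm $O(1/d)$. By Bernstein's inequality and a union bound, their sum is
$$(K/d)\langle e_i,e_j\rangle+O(\sqrt{K\log d}/d).$$
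Each $z\in\{i,j\}\cap X$ adds $\langle e_i,e_j\rangle$. Multiplying by $\kappa/K=1-\gamma$ gives the claim.

For item 5, write $e_j=g_j/\|g_j\|$ with $g_j$ standard Gaussian. With probability $1-o(1)$, all the norms are $(1+o(1))\sqrt d$. Each vector $x$ is independent of $(g_j)_{j\in\mathcal O}$, and the maximum of $K$ independent standard Gaussians is $(1+o(1))\sqrt{2\log K}$ with probability $1-o(1)$. ∎

### A.2 Proof of Lemma 3.2

The vector field (3) grows at most linearly, so the solution is global. For $s>0$ we have $\beta_1,\beta_2,\bar\xi>0$. Hence $w_2,w_3,w_4\le0$.

Note that
$$\beta_1-\bar\xi=\beta_1(1-\bar p_*-\bar p_+)+(\beta_1-\beta_2)\bar p_+ .$$
This is positive for small $s>0$, so $w_1$ becomes positive. While $w_1>0$ we have $\dot\beta_1>\dot\beta_2$, so $\beta_1>\beta_2$ and $\dot w_1>0$. Therefore $w_1>0$ for all $s>0$.

It follows that $\bar p_*\ge1/H$ and $\beta_1\asymp s$. Every position other than $*$ has weight at most $\bar p_+=e^{-w_1}\bar p_*$, and some position other than $+$ has weight exactly $\bar p_+$. Thus $\beta_1-\bar\xi\asymp s\bar p_+$, and $\frac d{ds}e^{w_1}\asymp s$. This gives $e^{w_1}\asymp b^2$ and $1-\bar p_*\asymp\bar p_+\asymp b^{-2}$. Item 1 follows by integration.

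For $s\ge1$, both $\frac d{ds}e^{-w_2}$ and $\frac d{ds}e^{-w_3}$ are of order $\bar\xi\bar p_+\asymp1/s$. So $w_2$ and $w_3$ equal $-\log\log s+O(1)$ as $s\to\infty$, and $|w_4|\le|w_2|$. The $2m-3$ positions of score zero therefore dominate $1-\bar p_*$. Hence $\frac d{ds}e^{w_1}=(2m-3+o(1))s$, which gives item 2.

Finally,
$$\frac t\kappa=s+\frac1N\int_0^se^{\bar\xi}\asymp s+\frac{e^s-1}N.$$
This gives the upper bound on $s$. If $t/\kappa\ge\log^2d$, the second term dominates: either $s\le2\log N=o(t/\kappa)$, or $e^s/N\ge e^{s/2}\gg s$. Item 3 follows. ∎

## Appendix B: Missing Proofs in Section 4

We work on the event of Lemma 3.1 and take $c\le a/20$. In B.1–B.3 we assume $t\le\exp(d^c)$, so that $b\le2d^c$. Put

$$\varepsilon_0=\sqrt{d^{-a}\log d},\qquad\varepsilon=d^{-a/3}.$$

Then $\mu$, $\kappa^{-1/2}$ and $d^{-a}$ are $O(\varepsilon_0)$. Also $b\varepsilon_0\le\varepsilon=o(1/b)$.

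### B.1 The gradient near the reference path

In the clock $s$, the negative gradient is

$$\Phi_s(\Theta):=-\frac\kappa r\nabla L(\Theta)=\kappa\,\mathbb E\Big(\sum_{j\in[N],\,h}R_jp_h\,E(j)x_h^\top,\ \sum_h\chi_h\,x_Hx_h^\top\Big),\tag{4}$$

where

$$R_j=\frac{\mathbb 1\{j=y\}-\pi_j}r,\qquad g_h=\sum_jR_jE(j)^\top Vx_h,\qquad\chi_h=\sum_{h'}p_hp_{h'}(g_h-g_{h'}).$$

The ideal versions of these coefficients are

$$\bar R_j=\mathbb 1\{j=y\}-\frac1N,\qquad\bar\chi_h=\sum_{h'}\bar p_h\bar p_{h'}(v_h-v_{h'})=O(1/b).$$

For a pair $M=(M_V,M_W)$, let $\rho_M$ be the maximum of $\|M_Vf\|+\|M_W^\top f\|$ over the features $f$ of the words in the sentence. Balance and Lemma 3.1(2) give

$$\mathbb E\rho_M^2\lesssim|M|_2^2,\qquad\mathbb E_0\rho_M^2\lesssim|M|_2^2.\tag{5}$$

Expand $x_h$ and $x_H$ in (4) into features. Pairing with an arbitrary $M$ and using (5) gives the following fact.

**(F)** An expression of this form, under $\mathbb E$ or $\mathbb E_0$, whose coefficients have absolute sum at most $\alpha$ on every sentence, has $|\cdot|_2\lesssim\alpha$.

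**Lemma B.1.** Let $\Theta=\bar\Theta(s)+D$ with $|D|_\infty\le2$. For a training sentence put

$$\Delta=b\varepsilon_0+\max_{j,h}|E(j)^\top D_Vx_h|+\max_h|x_H^\top D_Wx_h|.$$

Then $\Delta\lesssim b\varepsilon_0+|D|_\infty$ and $\mathbb E\Delta\lesssim b\varepsilon_0+|D|_2$. Moreover:

1. $p_h=\bar p_he^{O(\Delta)}$, $1-p_*\lesssim b^{-2}$ and $|p_h-\bar p_h|\lesssim\Delta b^{-2}$.
2. $R_y=e^{O(\Delta)}$ and $|R_j|\lesssim1/N$ for $j\ne y$. If $j$ is absent from the sentence, then $R_j=-e^{O(\Delta)}/N$.
3. $|\chi_h-\bar\chi_h|\lesssim\Delta/b$.
4. $\nabla^2L(\Theta)[M,M]\ge-C(r/b)\,|M|_2^2$ for every $M$.

In particular, $\sum_{j,h}|R_jp_h-\bar R_j\bar p_h|+\sum_h|\chi_h-\bar\chi_h|\lesssim\Delta$.

*Proof.* The bounds on $\Delta$ follow from the definition and (5). By (2) and Lemma 3.1(1), the scores are within $O(\Delta)$ of the ideal scores. With Lemma 3.2 this gives item 1.

In the same way, with $\gamma_j=1$ for $j\in\mathcal O$ and $\gamma_j=\gamma$ otherwise,

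$$E(j)^\top Vx_h=\gamma_j\big(\beta_1\mathbb 1\{z_h=j\}+\beta_2\mathbb 1\{z_{h-1}=j\}\big)+O(\Delta).\tag{6}$$

Hence $\xi_y=\bar\xi+O(\Delta)$, and $\xi_j=O(\Delta)$ for absent $j$. The other words of the sentence have $\xi_j=O(1)$, because their $\beta_1$ term is weighted by $O(b^{-2})$. Therefore $\sum_{j\neq y}e^{\xi_j}=Ne^{O(\Delta)}$, and the softmax denominator is $(N+e^{\bar\xi})e^{O(\Delta)}$. This gives item 2.

Item 2 and (6) give $g_h=v_h+O(b\Delta)$. For $h\ne h'$, the product $p_hp_{h'}$ is $O(b^{-2})$ and equals $\bar p_h\bar p_{h'}e^{O(\Delta)}$. This gives item 3.

For item 4, let primes denote derivatives in the direction $M$. The cross-entropy is convex in $\xi$, so its second derivative is at least $-r\sum_jR_j\xi_j''$. Here $\sum_j|R_j|\lesssim1$ and

$$\xi_j''=2\sum_hp_h'\,E(j)^\top M_Vx_h+\sum_hp_h''\,E(j)^\top Vx_h .$$

If the scores have derivatives $\sigma_h$, then $p_h'=p_h(\sigma_h-\langle p,\sigma\rangle)$ and $p_h''=p_h\big((\sigma_h-\langle p,\sigma\rangle)^2-\operatorname{Var}_p\sigma\big)$. Thus $\sum_h|p_h'|\lesssim(1-p_*)\rho_M$ and $\sum_h|p_h''|\lesssim(1-p_*)\rho_M^2$. By (6), $|\xi_j''|\lesssim\rho_M^2/b$. Now average and apply (5). ∎

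### B.2 The ideal gradient

Let $\Phi_s^\circ$ be the right side of (4) with $\bar R,\bar p,\bar\chi$ and $\mathbb E_0$ in place of $R,p,\chi$ and $\mathbb E$. After expansion into features, each term depends only on $I$ and at most two positions. By balance, replacing $\mathbb E_0$ by $\mathbb E$ multiplies its coefficient by $1+O(d^{-a})$.

**Lemma B.2.** We have $\Phi_s^\circ=\dot{\bar\Theta}+\dot B$, where $B(0)=0$ and $|\dot B|_2+|\dot B|_\infty\lesssim\varepsilon_0$.

The two lower blocks of $\dot B_V$ vanish. Its two upper blocks equal $\kappa\theta_i(\bar e_{\mathcal O}-\bar e_{[N]})\bar e_{\mathcal Q}^\top$ for $i=1,2$, plus $O(1)$ multiples of $\kappa\bar e_Y\bar e_{\mathcal O}^\top$ and $S_{\mathcal O}/K$. Here $\theta_1$ and $\theta_2$ are the total weights of $\bar p$ on odd and even positions.

*Proof.* Given $I$, the matrix $\kappa\,\mathbb E_0[e_{z_h}e_{z_{h'}}^\top]$ equals

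- $S_X$, if the two positions hold the same word of $X$;
- $\kappa\bar e_X\bar e_{X'}^\top$, if they hold words of different classes $X,X'$;
- $(K\kappa\bar e_X\bar e_X^\top-S_X)/(K-1)$, if they hold different words of $X$.

Terms of the first kind give the six blocks of $(\bar V,\bar W)$. Their coefficients are $\bar p_*$ for $\beta_1$ and $\bar p_+$ for $\beta_2$. For $w_1,\dots,w_4$ they are $\bar\chi_*$, $\bar\chi_{2I-1}+\bar\chi_H$, $\bar\chi_{2m}$ and $\bar\chi_H$. These are the derivatives in (3).

The remaining terms, and those coming from the $-1/N$ in $\bar R_j$, form $\dot B$. Each block of $\dot B$ is a bounded combination of the matrices $\kappa\bar e_Y\bar e_X^\top$ and $S_X/K$. The formula for $\dot B_V$ follows because triggers are the current words at odd positions and the previous words at even positions.

Lemma 3.1(2) gives $\|\bar e_Y\|^2\lesssim1/\kappa$ and $\|S_X\|_F^2\le\|S_X\|_{\rm op}\operatorname{tr}S_X\lesssim\kappa$. So $|\dot B|_2\lesssim\kappa^{-1/2}$. Items 3 and 4 of that lemma give $|\dot B|_\infty\lesssim1/K+\mu^2$. ∎

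### B.3 Proof of Theorem 4.1, items 1 and 2

Interpolate the iterates linearly in $t$, and let $\hat\Theta$ be the most recent iterate. Then $\dot\Theta=\Phi_s(\hat\Theta)$. Put $D=\Theta-\bar\Theta(s)$ and $\hat D=\hat\Theta-\bar\Theta(s)$. We work on the maximal initial interval on which $|D|_\infty\le1$.

One step lasts at most $1/\kappa$ in the clock $s$, and $|\dot{\bar\Theta}|_\infty\lesssim1$. Hence $\hat D$ is within $O(1/\kappa)$, in $|\cdot|_\infty$, of the value of $D$ at the start of the step. In particular $|\hat D|_\infty\le2$, and Lemma B.1 applies to $\hat\Theta$. By (F), $|\Phi_s(\hat\Theta)|_2\lesssim1$, so $|D-\hat D|_2\lesssim1/\kappa$.

**Step 1: the average error.** Let $\langle\cdot,\cdot\rangle_2$ be the inner product of $|\cdot|_2$. Integrating Lemma B.1(4) along the segment from $\bar\Theta$ to $\hat\Theta$ gives

$$\langle\Phi_s(\hat\Theta)-\Phi_s(\bar\Theta),\hat D\rangle_2\le C|\hat D|_2^2/b .$$

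Lemma B.1 with $D=0$, fact (F) and Lemma B.2 give $|\Phi_s(\bar\Theta)-\dot{\bar\Theta}|_2\lesssim b\varepsilon_0$. Therefore

$$\frac12\frac d{ds}|D|_2^2\le\frac Cb|\hat D|_2^2+\frac C\kappa+Cb\varepsilon_0|D|_2\le\frac Cb|D|_2^2+Cb^3\varepsilon_0^2 .$$

By Grönwall's inequality,

$$|D|_2+|\hat D|_2\lesssim b^C\varepsilon_0 .\tag{7}$$

**Step 2: interference between words.** We have $D=B+\int_0^s(\Phi(\hat\Theta)-\Phi^\circ)$. Expanding (4) and its ideal version into features writes each component of the integral as $\sum_{f,f'}Z(f,f')\,ff'^\top$.

Let $\Delta_\infty$ and $\Delta_1$ be the maximum and the mean of $\Delta$ over the training set, evaluated at $\hat\Theta$. A given word occurs in a sentence with probability $O(1/K)$, and two given words occur with probability $O(1/K^2)$. Also $\kappa\le K\le N$ and $d^{-a}+1/N\lesssim\Delta$. So Lemma B.1 gives

$$\begin{aligned}&\textstyle\sum_{f,f'}|\dot Z(f,f')|\lesssim\kappa\Delta_1,\\&\text{every row and every column of }\dot Z\text{ has }\ell_1\text{ norm}\lesssim\Delta_\infty,\\&|\dot Z(f,f')|\lesssim\Delta_\infty/K\quad\text{if }f,f'\text{ belong to different words.}\end{aligned}\tag{8}$$

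Distinct features have inner product $O(\mu)$, and $\mu^2\kappa=\gamma\log d$. Hence, for each component,

$$f^\top Df'=f^\top Bf'+Z(f,f')+O\Big(\int_0^s\big(\mu\Delta_\infty+\gamma\Delta_1\log d\big)\Big).\tag{9}$$

We know that $\Delta_\infty\lesssim1$, and (7) gives $\Delta_1\lesssim b^C\varepsilon_0$. So for a suitable constant $C_1$, and with $\varepsilon_1=b^{C_1}\varepsilon_0\log d$,

$$f^\top Df'=\mathbb 1\{f,f'\text{ belong to the same word}\}\,Z(f,f')+O(\varepsilon_1).\tag{10}$$

The same formula holds for $\hat D$, because each entry of $Z$ moves by $O(1/\kappa)$ during a step. Decrease $c$ so that $\varepsilon_1\le1$. Let $\zeta(s)$ be the largest $|Z(f,f')|$ over same-word pairs in both components. Then $\zeta\lesssim1$ and $\Delta_\infty\lesssim\zeta+\varepsilon_1$.

**Step 3: the error of a single word.** We claim that every same-word entry satisfies

$$\frac d{ds}|Z(f,f')|\le C(\zeta/b+\varepsilon_1)\quad\text{almost everywhere.}\tag{11}$$

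Only sentences containing the word contribute to this entry. They have probability $O(1/K)$, which cancels the factor $\kappa$ in (4). The error from replacing $\mathbb E_0$ by $\mathbb E$ is $O(\varepsilon_0)$.

For $W$, the claim follows from Lemma B.1(3). For $V$, sentences in which the word is not the answer contribute $O(1/N)$. If the word is the answer $y$, the pair $(E(y),\tilde E(y))$ receives $R_yp_+-\bar R_y\bar p_+=O(\Delta_\infty/b^2)$.

It remains to treat the entry $Z_y=Z(E(y),E(y))$ of $V$, for $y\in\mathcal O$. Take a sentence with answer $y$. By (10) and Lemma B.1(1),

$$\xi_y=\bar\xi+Z_y+O(\varepsilon_1+\zeta/b).$$

Every word absent from the sentence has $\xi_j=O(\varepsilon_1)$, again by (10). So $\sum_{j\ne y}e^{\xi_j}=Ne^{O(\varepsilon_1)}$, and

$$R_yp_*-\bar R_y\bar p_*=\bar p_*\Big(\frac{N+e^{\bar\xi}}{N+e^{\bar\xi+Z_y}}-1\Big)+O(\varepsilon_1+\zeta/b).$$

The first term has the sign opposite to $Z_y$. This proves (11).

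**Step 4: closing the argument.** Integrating (11) and applying Grönwall's inequality gives $\zeta\lesssim b^C\varepsilon_0\log d$. By (7) and (10), the same bound holds for $|D|_2$ and $|D|_\infty$. Decrease $c$ so that both norms are at most $\varepsilon$ whenever $b\le2d^c$.

By continuity, the interval on which $|D|_\infty\le1$ covers all $t\le\exp(d^c)$. This proves item 1. It also shows that $\Delta_1\le\Delta_\infty\lesssim\varepsilon$ throughout.

Lemma B.1(2) now gives $1-\pi_y=r(1+O(\varepsilon))$ on every training sentence. In the window $r\asymp\kappa/t=o(1)$, which proves item 2. ∎

### B.4 Proof of Theorem 4.1, item 3

We adapt the margin monotonicity argument of Lyu and Li (2020), using only that the logits are linear in $V$. Let $\rho=\log(1/(2nL))$. We show by induction, starting from the last iterate in the window, that

$$\rho\ge d^c/2\qquad\text{and}\qquad\|V\|_F\le d\rho^2 .$$

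Both bounds hold at that iterate, by items 1 and 2 and Lemma 3.1(1).

Assume they hold at some iterate. Each training sentence has loss at most $e^{-\rho}/2$, so $\xi_y-\xi_j\ge\rho$ for all $j\ne y$. In particular $\|V\|_F\gtrsim\rho$.

The first two derivatives of each logit are $O(\|V\|_F)$. Hence $\|\nabla L\|\lesssim\|V\|_FL$ and $\|\nabla^2L\|\lesssim\|V\|_F^2L$. Since $\|V\|_F^2L\le d^2\rho^4e^{-\rho}=o(1)$, the loss changes by a factor $1+o(1)$ along the next step. By Taylor's theorem it decreases by at least $0.9\eta\|\nabla L\|^2$. Writing a superscript $+$ for the next iterate,

$$0.9\eta\|\nabla L\|^2/L\le\rho^+-\rho=o(1).$$

By linearity in $V$,

$$\nu:=\langle-\nabla_VL,V\rangle=\mathbb E\sum_{j\ne y}\pi_j(\xi_y-\xi_j)\ge0.9\rho L .$$

Also $\nu\le\|\nabla L\|\,\|V\|_F$, and so $\nu=o(\|V\|_F^2)$. Therefore

$$\log\frac{\|V^+\|_F}{\|V\|_F}\le\frac{2\eta\nu+\eta^2\|\nabla L\|^2}{2\|V\|_F^2}\le\frac{1.01\,\eta\|\nabla L\|^2}\nu\le1.25\,\frac{\rho^+-\rho}\rho\le2\log\frac{\rho^+}\rho .$$

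This completes the induction.

Finally, $\|\nabla L\|\ge\nu/\|V\|_F\ge0.9L/(d\rho)$. Thus $\rho^+-\rho\gtrsim\eta e^{-\rho}/(nd^2\rho^2)$. So $\rho\to\infty$ and $L\to0$. ∎

## Appendix C: Missing Proofs in Section 5

In C.1–C.3 we fix an iterate in the window, so $s=\lambda+O(1)\to\infty$. Let $u$ be the unseen answer. Theorem 4.1 and (2) give two facts for every test sentence.

- Equation (6) holds with error $O(\varepsilon)$.
- The scores are within $O(\varepsilon)$ of the ideal scores, after two changes. The parameters $w_1,w_2$ are multiplied by $\gamma$ if the query is unseen, and $w_3,w_4$ are multiplied by $\gamma$ if $y_m$ is unseen.

In particular, $1-p_*\lesssim s^{-2}$ in types (a) and (b), and $1-p_*\lesssim s^{-2\gamma}$ in type (c).

### C.1 Proof of Theorem 5.1

In all the stated cases, $1-p_*\lesssim1/s$. By (6), $\xi_u=\gamma\lambda+O(1)$ and every other logit is $O(1)$. The loss is therefore $\log(1+Ne^{-\gamma\lambda+O(1)})$. Since $Ne^{-\gamma\lambda}=N^{1-\gamma}(\kappa/t)^\gamma$, the claim follows. ∎

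### C.2 A finer estimate of the logits

Near $K_{\rm a}$ the signal $\gamma s$ is smaller than $\varepsilon$, so (6) is not precise enough. Put

$$\omega=\mu+\gamma,\qquad\phi_j=(1-\gamma)\Big(\frac{\mathbb 1\{j\in\mathcal O\}}K-\frac{\mathbb 1\{j\in[N]\}}N\Big).$$

**Lemma C.1.** For every word $j$,

$$\begin{aligned}\xi_j/s&=e_j^\top S_{\mathcal O}e_u+\phi_j+o(\omega+1/K)+O(\mathbb 1\{j\in\mathcal Q\}/N)&&\text{in type (a)},\\ \xi_j/s&=e_j^\top S_{\mathcal O}\textstyle\sum_hp_he_{z_h}+o(\omega)&&\text{in type (c)}.\end{aligned}$$

*Proof.* Let $f$ be a feature of a word $z\notin\mathcal O$. All features in sentences of these two types are of this kind. Since $\Delta_\infty\lesssim\varepsilon$ and $|V_0|_\infty\lesssim\mu=o(s\omega)$, equation (9) gives

$$E(j)^\top Vf=E(j)^\top(\bar V+B_V)f+Z(E(j),f)+o(s\omega).$$

If $z$ is unseen, then $Z(E(j),f)=0$, since $f$ occurs in no training sentence. If $z$ is a trigger, this entry is $O(s\varepsilon/K)$ for $j\neq z$ by (8). For $j=z$ it is $O(s/N)$, because a trigger is never the answer.

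By Lemma 3.1(4), $e_j^\top S_{\mathcal O}e_z=O(\omega)$. By Lemma B.2 and Lemma 3.1(3),

$$E(j)^\top\dot B_Vf=\mathbb 1\{z\in\mathcal Q\}\,\theta_i\phi_j+O\big(\mu/\sqrt K+\mu^2+\omega/K\big),$$

where $i=1$ if $f=E(z)$ and $i=2$ if $f=\tilde E(z)$. The error term is $o(\omega)$. Lemma 3.2 gives $\int_0^s\theta_1=O(1)$ and $\int_0^s\theta_2=s-O(1)$.

Now average over positions with weights $p_h$, using $\beta_1=s-O(1)$ and $\beta_2=O(1)$. In type (c), all features are unseen, which gives the second formula. In type (a), $p_*=1-o(1)$ and $x_*=E(u)+\tilde E(q)$, which gives the first. ∎

### C.3 Proof of Theorem 5.2

**Type (a).** By Lemma C.1 and items 4 and 5 of Lemma 3.1,

$$\frac{\xi_u}s=\gamma+\phi_u+o\Big(\omega+\frac1K\Big),\qquad\max_{j\in\mathcal O}\frac{\xi_j}s=\sqrt{\frac{2\log K}d}+(1-\gamma)\Big(\frac1K-\frac1N\Big)+o\Big(\omega+\frac1K\Big).$$

Every other word has $\xi_j/s=O(1/K)+o(\omega)$.

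Suppose $K\ge(1+\delta)K_{\rm a}$. Then $1/K=o(\mu)$. We also have
$$\gamma\ge(1+\delta/2)\sqrt{2\log K/d}\gtrsim\mu.$$
Indeed, if $K\le\sqrt d\log d$, then $2\log K=(1+o(1))\log d$ and $\gamma=(1-o(1))K/d$. Otherwise $\gamma/\mu\to\infty$. All error terms are thus $o(\gamma)$, and $u$ has the largest logit.

Suppose $K\le(1-\delta)K_{\rm a}$. Then $\gamma\le(1-\delta)\mu$. The difference $\sqrt{2\log K/d}-\gamma$ is at least $\delta\mu$ if $K\ge\sqrt d$, and at least $(\sqrt{2a}-o(1))\mu$ otherwise. Also $\phi_u\le0$, and $N\ge2K$ gives $(1-\gamma)(1/K-1/N)\ge1/(3K)$. These gaps dominate the errors, so a word of $\mathcal O$ has a larger logit than $u$.

**Type (b).** Here $p_h=\bar p_h(1+O(\varepsilon))$, and $\varepsilon=o(1/s)$. By (6),

$$\xi_u=(1+o(1))\gamma s+o(1/s).$$

There is at least one index $i\notin\{I,m\}$, since $m\ge3$. For each such $i$, position $2i$ has ideal score zero. So Lemma 3.2(2) gives

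$$\xi_{y_i}=(1+o(1))\,s\bar p_+=\frac{2+o(1)}{(2m-3)s}.$$

The word $y_m$ has logit $o(1/s)$, because $w_3\to-\infty$. Triggers in the sentence have logit $O(\gamma)+o(1/s)$, and absent words have logit $o(1/s)$.

The outcome is therefore decided by comparing $\gamma$ with $2/((2m-3)\lambda^2)=K_{\rm b}/d$. The gain $\gamma$ increases with $K$ and equals $(1-o(1))K/d$ for $K=o(d)$. Since $K_{\rm b}=o(d)$, both claims follow.

**Type (c).** Position $*$ has score $\gamma w_1+o(1)$, where $w_1=(2+o(1))\log\lambda$. Every other score is at most $o(1)$. By Lemma C.1 and Lemma 3.1(4), a word $j$ of the sentence has

$$\xi_j/s=\gamma\sum_{h:\,z_h=j}p_h+o(\omega).$$

An absent word has $\xi_j/s=O(\mu)+o(\omega)$.

Suppose $K\ge(1+\delta)K_{\rm c}$. Then $\gamma/\mu\to\infty$ and $\gamma w_1\ge(1+\delta/2)\log2$. So $p_*-2\max_{h\neq*}p_h$ is bounded below by a positive constant. No word occurs more than twice, so $u$ has the largest logit.

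Suppose $K\le(1-\delta)K_{\rm c}$. Then $\gamma w_1\le(1-\delta/2)\log2$. By Lemma 3.2(2), all other scores are $o(1)$ in absolute value. So $p_{2I-1}+p_H-p_*$ is bounded below by a positive constant. If $\gamma\ge\mu\sqrt{a/H}$, then $\omega\lesssim\gamma$, and the query word has a larger logit than $u$.

If instead $\gamma<\mu\sqrt{a/H}$, then $\gamma w_1=o(1)$, so $p_h=1/H+o(1)$ for all $h$. Let $x=H^{-1}\sum_he_{z_h}$, which has norm at least $H^{-1/2}$. By Lemma C.1 and items 1, 4 and 5 of Lemma 3.1,

$$\max_{j\in\mathcal O}\frac{\xi_j}s=\max_{j\in\mathcal O}\langle e_j,x\rangle+o(\mu)\ge\big(\sqrt{2a/H}-o(1)\big)\mu>\frac{\xi_u}s .$$

This completes the proof. ∎

### C.4 Proof of Theorem 5.3

Each gradient with respect to $\Gamma$ is an average of matrices $\sum_j(\pi_j-\mathbb 1\{j=y\})e_j\psi^\top$. The coefficients in this sum add to zero. So at all times the range of $\Gamma$ lies in

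$$\mathcal D=\operatorname{span}\{e_i-e_j:i,j\in[N]\}.$$

It suffices to find a probability vector $\alpha$ such that $e_u-\sum_j\alpha_je_j$ is orthogonal to $\mathcal D$. Then every $h\in\mathcal D$ satisfies $\langle e_u,h\rangle=\sum_j\alpha_j\langle e_j,h\rangle\le\max_j\langle e_j,h\rangle$.

Let $P$ be the matrix with rows $e_j^\top$, $j\in[N]$, and let $G=PP^\top$. By Hoeffding's inequality, with probability $1-o(1)$ each row of $G-\mathrm{Id}$ has $\ell_1$ norm $O((N+\log d)/\sqrt d)=o(1)$. By the Neumann series, each row of $G^{-1}-\mathrm{Id}$ also has $\ell_1$ norm $o(1)$. Define

$$\alpha=G^{-1}Pe_u+\theta\,G^{-1}\mathbf 1,\qquad\theta=\frac{1-\mathbf 1^\top G^{-1}Pe_u}{\mathbf 1^\top G^{-1}\mathbf 1}.$$

Then $\sum_j\alpha_j=1$. Also $P(P^\top\alpha-e_u)=\theta\mathbf 1$, which is the required orthogonality. It remains to show that $\alpha\ge0$.

The vector $P^\top G^{-1}\mathbf 1$ has squared norm $(1+o(1))N=o(d)$ and is independent of $e_u$. So $\theta=(1+o(1))/N$ with probability $1-o(1)$. Each entry of $\theta G^{-1}\mathbf 1$ is then at least $(1+\delta-o(1))\mu$.

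The rows of $G^{-1}P$ have norm $1+o(1)$ and are also independent of $e_u$. There are at most $\sqrt d$ of them. By the tail bound in A.1, every entry of $G^{-1}Pe_u$ has absolute value at most $(1+\delta/2)\mu$, with probability $1-o(1)$. Hence $\alpha\ge0$. ∎
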